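# Sharp error exponents for finite Poisson point process simulation of generalised inverse Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shot noise methods replace the generalised inverse Gaussian (GIG) Lévy process by a process with finitely many jumps. In this paper we determine how accurate such a replacement can be at a fixed time $T$, for any fixed GIG parameters with $\delta>0$, as the expected number $M$ of jumps tends to infinity. Thinning with Poisson truncation, as proposed by Godsill and Kındap, has error at least of order $1/M$. We show that the least error over all Poisson point processes of positive jumps is $\exp\{-(3^{1/3}+o(1))M^{2/3}\}$, in both Kolmogorov and total variation distance. If a non-negative drift is allowed, it is $\exp\{-(3+o(1))M^{2/3}\}$. Neither constant depends on the parameters or on $T$. In total variation, the power $2/3$ cannot be raised by adding negative jumps or a Brownian component. We also find the sharp total variation constants for generalised hyperbolic processes simulated by running a Brownian motion on an approximate GIG clock. These involve the lemniscate constant. The results are asymptotic, and they count jumps rather than arithmetic operations.

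**Keywords:** Lévy process, generalised inverse Gaussian process, generalised hyperbolic process, shot noise, compound Poisson approximation, lower bounds

## 1 Introduction

A Lévy process of infinite activity is often simulated through a finite list of jump times and sizes. This form is convenient because a differential equation can be solved between the jumps, and because a subordinated Brownian motion is Gaussian once the jumps of its clock are known. The cost of both operations grows with the length of the list. It is therefore natural to ask how long the list must be for a given accuracy.

In this paper we study that question for the generalised inverse Gaussian (GIG) process and the generalised hyperbolic (GH) process. Godsill and Kındap [1] generate GIG jumps by thinning shot noise series of the type described by Rosiński [2]. Truncation is their only approximation, and they assess it by plotting the Kolmogorov–Smirnov statistic at the end-point $T$ against the length of the series. They also propose the simulated process as a clock, which gives a conditionally Gaussian approximation of the GH process. This approach is developed, with treatments of the residual small jumps, in [3], [4].

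Several general methods improve on truncation. Asmussen and Rosiński [5] replace the small jumps by a Gaussian term, and total variation bounds for this replacement are given in [6]. Chi [7] matches higher cumulants. Hackmann and Kuznetsov [8] construct hyperexponential approximations from Padé approximants and Gaussian quadrature. Closest to our question are Tankov [9] and Kohatsu-Higa, Ortiz-Latorre and Tankov [10]. They match a fixed number of moments with a finite Lévy measure, and obtain weak errors of arbitrarily high polynomial order. In [10] an error bound is minimised over measures of given mass. To our knowledge, the best possible order for the GIG process has not been determined, and no lower bound of that order has been given.

The GIG process $W$ is the subordinator for which $W(1)$ has density proportional to
$$x^{\lambda-1}e^{-(\delta^2/x+\gamma^2x)/2},\qquad x>0.$$
We assume throughout that $\delta>0$, which excludes only the gamma process. We allow $\gamma>0$ with any real $\lambda$, or $\gamma=0$ with $\lambda<0$. The associated GH process is $\beta W(t)+\sigma B(W(t))$, where $\beta\in\mathbb R$, $\sigma>0$ and $B$ is an independent Brownian motion.

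Our main contribution is the following. Fix these parameters and $T$, and replace $W$ by any compound Poisson subordinator with at most $M$ expected jumps in $[0,T]$, with or without a drift. As $M\to\infty$, the least error at time $T$ is $\exp\{-(\theta+o(1))M^{2/3}\}$, where $\theta$ is given in Table 1.

| Process and distance | No drift | Non-negative drift |
|---|---|---|
| GIG, Kolmogorov or total variation | $3^{1/3}\approx1.442$ | $3$ |
| GH, total variation | $(3\varpi^2/2)^{1/3}\approx2.177$ | $3(\varpi^2/2)^{1/3}\approx4.528$ |

*Table 1. The constant $\theta$. Here $\varpi=2\int_0^1(1-t^4)^{-1/2}dt$ is the lemniscate constant.*

The power $2/3$ can be anticipated as follows. An error of $e^{-L}$ forces two Laplace exponents to agree closely for $|s|$ up to order $L^2$. Both exponents are analytic in a half-plane, and so the agreement propagates to $s$ of order $L^3$. There the GIG exponent has size $L^{3/2}$, whereas a compound Poisson exponent never exceeds $M$.

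The proofs borrow three classical ideas: extremal potentials and their discretisation [11], one-sided band-limited extremal functions and the associated quadrature rules [12], and approximation of an exponential by powers of a bounded rational function [13].

Section 2 gives the preliminaries and a lower bound for truncated series. Section 3 proves the sharp lower bound, constructs processes attaining it, and treats negative jumps and Brownian components. Section 4 gives examples, and Section 5 discusses the scope of the results.

## 2 Finite point processes, Laplace exponents and truncation

In this section we fix notation and convert errors in distribution into errors in Laplace transforms. Write $\mathbb H=\{s:\operatorname{Re}s\ge0\}$ and $\hat f(s)=\int_0^\infty e^{-sx}f(x)\,dx$. The letter $C$ denotes constants that may depend on fixed quantities, but not on $L$, $M$, $n$ or the approximating process.

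The Lévy density of $W(T)$ is $Q(x)=k(x)/x$, where [1], [14]
$$k(x)=Te^{-\gamma^2x/2}\left[\frac2{\pi^2}\int_0^\infty\frac{e^{-z^2x/(2\delta^2)}}{z|H_{|\lambda|}(z)|^2}\,dz+\max(0,\lambda)\right]\tag{1}$$
and $H_{|\lambda|}$ is the Hankel function of the first kind. Rescaling $W$ changes neither distances nor numbers of jumps, and in the GH case it is absorbed by $\beta$ and $\sigma$. We therefore assume that $\sqrt2\,T\delta=1$.

By (1), $k$ is positive and completely monotone. Since $z|H_{|\lambda|}(z)|^2\to2/\pi$ as $z\to\infty$,
$$k(x)\sim k_0(x):=\frac1{2\sqrt{\pi x}},\qquad x\to0.\tag{2}$$
Hence $e^{-x}Q(x)\le Cx^{-3/2}$, and $Q(x)\le Cx^{-3/2}$ if $\gamma>0$.

Let $\Phi(s)=\int(1-e^{-sx})Q(x)\,dx$. The Laplace transform of $W(1)$ is a constant times $v^{-\lambda}K_\lambda(\delta v)$, with $v=\sqrt{\gamma^2+2s}$. The standard asymptotic $K_\lambda(v)\sim\sqrt{\pi/(2v)}\,e^{-v}$, uniform in $|\arg v|\le\pi/4$, gives
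$$\operatorname{Re}\Phi(s)=\operatorname{Re}\sqrt s+O(\log(2+|s|)),\qquad s\in\mathbb H.\tag{3}$$

### 2.1 Approximating processes

Let $\{X_i\}$ be a Poisson point process on $(0,\infty)$ with finite intensity measure $\mu$, and let the times $V_i$ be independent and uniform on $[0,T]$. Put
$$Y(t)=\frac{bt}{T}+\sum_iX_i\,\mathcal I_{V_i\le t}.$$
We call $Y$ an approximation of *type $p=0$* if $b=0$, and of *type $p=1$* if any $b\ge0$ is permitted. Its *mass* is $M=\mu((0,\infty))$. Define
$$\Phi_Y(s)=bs+\int(1-e^{-sx})\,\mu(dx),\qquad D=\Phi-\Phi_Y.$$

Write $d_K$ for Kolmogorov distance and $d_{TV}$ for the largest difference of probabilities over Borel sets. We treat two cases together.

* **GIG case.** We compare $W(T)$ with $Y(T)$, and the *error* is either $d_K$ or $d_{TV}$. Put $s(\xi)=-i\xi$, $S=i\mathbb R$ and $c=1/\sqrt2$.
* **GH case.** We compare $\beta W(T)+\sigma B(W(T))$ with $\beta Y(T)+\sigma B(Y(T))$, where $B$ is independent of the clock, and the *error* is $d_{TV}$. Put $s(\xi)=\sigma^2\xi^2/2-i\beta\xi$, $S=[0,\infty)$ and $c=\varpi/2$.

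In each case the two characteristic functions are $e^{-\Phi(s(\xi))}$ and $e^{-\Phi_Y(s(\xi))}$.

We will use the extended maximum principle in the following form [15, Theorem 3.6.9]. Suppose that a function is subharmonic and bounded above on a subdomain of a half-plane. If its upper limit is at most $0$ at all but finitely many boundary points, then it is at most $0$ everywhere.

**Lemma 1.** *If the error is at most $\varepsilon$, then*
$$|e^{-\Phi(s)}-e^{-\Phi_Y(s)}|\le2|s|\varepsilon,\qquad s\in(1+S)\cup[1,\infty).$$
*For sufficiently small $\varepsilon$ we also have $|D(s)|\le C_1|s|$ on $\operatorname{Re}s\ge1$, with $C_1\ge1$ independent of $Y$.*

*Proof.* In the GIG case, integration by parts bounds the difference by $|s|d_K/\operatorname{Re}s$.

In the GH case the difference is at most $2\varepsilon$ on the curve $s(\xi)$. If $\beta=0$ this curve is $[0,\infty)$. Otherwise it is a parabola in $\mathbb H$ enclosing $(0,\infty)$, and the maximum principle extends the bound to its interior.

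For small $\varepsilon$, taking $s=1$ gives $\Phi_Y(1)\le C$. The last claim now follows from $|1-e^{-sx}|\le4(1+|s|)(1-e^{-x})$ on $\mathbb H$. ∎

### 2.2 Truncated series

Stopping thinned shot noise series when their Poisson epochs exceed a fixed level, as in [1, Section 3.1.1], produces a measure $\mu\le Q$. This inequality alone limits the accuracy.

**Theorem 1.** *In either case there is a constant $c_0>0$ such that, for large $M$, every approximation of type $p$ with $\mu\le Q$ and mass at most $M$ has error at least $c_0M^{-(2p+1)}$.*

*Proof.* We may assume that the error $\varepsilon$ is small. Then $|D(1)|+|D(2)|\le C\varepsilon$ by Lemma 1. The integral
$$\int(1-e^{-x})^{p+1}(Q-\mu)(dx)$$
equals $D(1)$ if $p=0$, and $2D(1)-D(2)$ if $p=1$.

Take $r=1/(16M^2)$. By (2), $Q((r,\infty))\ge2M$ for large $M$. The positive measure $Q-\mu$ therefore gives mass at least $M$ to $(r,\infty)$, and the integral is at least $M(r/2)^{p+1}$. ∎

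## 3 Optimal approximation of the generalised inverse Gaussian Lévy process

In this section the restriction $\mu\le Q$ is removed. Define
$$a=\frac2{3\pi c^2},\qquad m_p=\frac1{4p+2},\qquad C_*=m_p\sqrt{\pi a}=\frac1{(2p+1)c\sqrt6}.$$
We will show that the mass needed for error $e^{-L}$ is asymptotic to $C_*L^{3/2}$.

Both bounds rest on one potential. Put
$$w(z)=(1-\operatorname{Re}\sqrt z)_+,\qquad \Sigma=\{z\in S:|z|\le c^{-2}\},\qquad \Omega=\{\operatorname{Re}z>0\}\setminus\Sigma.$$
In both cases $c^{-2}\le2$, and $w=1-\operatorname{Re}\sqrt z$ on $\Sigma$.

**Lemma 2.** *There is a continuous function $u:\mathbb H\setminus\{0\}\to[0,1]$, harmonic in $\Omega$, such that $u=w$ on $\Sigma\setminus\{0\}$, $u=0$ on $i\mathbb R\setminus\Sigma$ and $u\ge w$ on $S\setminus\{0\}$. Moreover,*
$$u(z)\ge\frac{a\operatorname{Re}z}{(|z|+2)^2}.\tag{4}$$

*Proof.* In the GIG case take the Poisson integral
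$$u(z)=\frac1\pi\int_{-2}^2\frac{\operatorname{Re}z}{|z-i\xi|^2}\Big(1-\sqrt{|\xi|/2}\Big)d\xi.$$
The claims follow because $\pi^{-1}\int w(i\xi)\,d\xi=4/(3\pi)=a$.

In the GH case define, for $r>0$,
$$u_r(z)=\frac2\pi\operatorname{Re}\arcsin\frac rz=\int_0^r\log\left|\frac{z+t}{z-t}\right|\frac{2r\,dt}{\pi^2t\sqrt{r^2-t^2}}.$$
The identity follows by power series for $|z|>r$, and extends by harmonic continuation and continuity. The function $u_r$ takes values in $[0,1]$, equals $1$ on $(0,r]$ and vanishes on $i\mathbb R\setminus\{0\}$.

Let $u=c\int_0^{c^{-2}}u_r\,d\sqrt r$, which is a probability mixture of the $u_r$. For $z>0$,
$$1-u(z)=\frac{2c}\pi\int_0^{\min(z,c^{-2})}\arccos\frac rz\,d\sqrt r\le\sqrt z\,\frac{4c}\pi\int_0^1\frac{t^2\,dt}{\sqrt{1-t^4}}=\sqrt z,$$
with equality for $z\le c^{-2}$. Here we substituted $r=zt^2$, integrated by parts, and used Euler's identity $c\int_0^1t^2(1-t^4)^{-1/2}dt=\pi/4$.

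By construction there is a positive measure $\rho$ on $(0,c^{-2})$ with
$$u(z)=\int\log\left|\frac{z+t}{z-t}\right|\rho(dt),\qquad\int2t\,\rho(dt)=c\int_0^{c^{-2}}\frac{2r}\pi\,d\sqrt r=a.\tag{5}$$
The kernel equals $-\frac12\log(1-4t\operatorname{Re}z/|z+t|^2)$, which is at least $2t\operatorname{Re}z/|z+t|^2$. This proves (4). ∎

### 3.1 Lower bound on the number of jumps

**Theorem 2.** *In either case, every approximation of type $p$ with error at most $e^{-L}$ has mass*
$$M\ge(C_*-o(1))L^{3/2},\qquad L\to\infty.$$
*The $o(1)$ term does not depend on the approximation.*

*Proof.* Fix $\eta\in(0,1)$ and $K\ge3$. Put $\Lambda=(1-\eta)L$ and $r=2\Lambda^2$.

*Step 1: the agreement of the exponents propagates.* For $z\in\Sigma$ and $s=1+\Lambda^2z$, Lemma 1 and (3) give, for large $L$,
$$|e^{D(s)}-1|\le\exp\{-L+\Lambda\operatorname{Re}\sqrt z+O(\log L)\}\le\tfrac12e^{-\Lambda w(z)}.$$
The set $\Sigma$ is connected and $D(1)$ is real. So $D(s)$ is the principal logarithm of $e^{D(s)}$ at these points, and $|D(s)|\le e^{-\Lambda w(z)}$.

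Consider the function
$$\log\left|\frac{D(1+\Lambda^2z)}{C_1(1+\Lambda^2z)}\right|+\Lambda u(z).$$
By Lemmas 1 and 2 it is subharmonic and bounded above in $\Omega$, and at most $0$ on the boundary except possibly at $0$ and $\infty$. It is therefore at most $0$ throughout. By (4),
$$|D(1+\zeta)|\le C_1|1+\zeta|\exp\left\{-\frac{a\Lambda^3\operatorname{Re}\zeta}{(|\zeta|+r)^2}\right\},\qquad\operatorname{Re}\zeta>0.\tag{6}$$

*Step 2: $\mu$ is nearly a quadrature rule for $Q$.* Put $s_0=1+2r$ and $A=a\Lambda^3(K-2)^2/(K+2)^2$. For $0\le\tau\le A$ let
$$I(\tau)=\int e^{-s_0x}\big(1-\cos2\sqrt{\tau x}\big)(Q-\mu)(dx)-2\tau b.$$
The cosine series may be integrated term by term, since $e^{-s_0x}(\cosh2\sqrt{\tau x}-1)$ is integrable against $Q+\mu$. Cauchy's formula then gives
$$I(\tau)=\sum_{j\ge1}\frac{(4\tau)^j}{(2j)!}D^{(j)}(s_0)=\frac1{2\pi i}\oint D(1+\zeta)\,F\!\left(\frac\tau{\zeta-2r}\right)\frac{d\zeta}{\zeta-2r},$$
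where
$$F(y)=\sum_{j\ge1}\frac{j!\,(4y)^j}{(2j)!}=y\int_0^1\frac{e^{yt}}{\sqrt{1-t}}\,dt,\qquad|F(y)|\le2|y|e^{(\operatorname{Re}y)_+}.$$

Take as contour the boundary of $\{\operatorname{Re}\zeta\ge r,\ |\zeta|\le Kr\}$, on which $|\zeta-2r|\ge r$. On its straight side $\operatorname{Re}(\zeta-2r)<0$, and on its arc $|\zeta-2r|\ge(K-2)r$. Hence, on the whole contour,
$$\left(\operatorname{Re}\frac\tau{\zeta-2r}\right)_+\le\frac{a\Lambda^3\operatorname{Re}\zeta}{(K+2)^2r^2}.$$
Combining this with (6) and $\operatorname{Re}\zeta\ge r$, we obtain
$$\sup_{0\le\tau\le A}|I(\tau)|\le L^{C}\exp\left\{-\frac{a\Lambda}2\left(\frac1{(K+1)^2}-\frac1{(K+2)^2}\right)\right\}\to0.\tag{7}$$

*Step 3: an extremal test function.* Let
$$g_0(y)=\sin^2y,\qquad g_1(y)=1-\frac{\sin^2y}{y^2}-\frac{\sin^2y}3.$$
Both functions are at most $1$. Each can be written as $g_p(y)=\int_{[0,1]}(1-\cos2vy)\,\omega_p(dv)$. Here $\omega_0$ is an atom of mass $1/2$ at $1$, and $\omega_1$ has density $2(1-v)$ together with an atom of mass $-1/6$ at $1$. Direct calculation gives
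$$\int v\,\omega_p(dv)=m_p,\qquad\int v^2\,\omega_1(dv)=0.$$

Integrate $I(Av^2)$ against $\omega_p$. The drift term vanishes for both values of $p$, so (7) gives
$$M\ge\int e^{-s_0x}g_p(\sqrt{Ax})\,\mu(dx)=\int e^{-s_0x}g_p(\sqrt{Ax})\,Q(x)\,dx+o(1).$$
Substitute $x=y^2/A$ and note that $s_0/A\to0$. By (2) and dominated convergence, the last integral is asymptotic to
$$\sqrt{\frac A\pi}\int_0^\infty\frac{g_p(y)}{y^2}\,dy=m_p\sqrt{\pi A},$$
where we used $\int_0^\infty(1-\cos2vy)y^{-2}dy=\pi v$. Letting $K\to\infty$ and $\eta\to0$ completes the proof. ∎

### 3.2 Point processes attaining the bound

The construction has three parts. We first find a rational function that is small where $D$ must be small. We then choose a positive profile for the small jumps, with nearly minimal mass. Finally we combine the two, and the main task is to show that the resulting Lévy density remains positive. Throughout, $\eta\in(0,1)$ is fixed.

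#### 3.2.1 A rational multiplier

**Lemma 3.** *There are an integer $q\ge1$, a number $0<\alpha\le(a+\eta)q$ and a real rational function $R$ such that $|R|<1$ on $\mathbb H$, $|R|<e^{-qw}$ on $S$, and*
$$R(z)=1-\alpha/z+O(z^{-2}),\qquad z\to\infty.$$

*Proof.* We use factors $f_t$ with $|f_t|\le1$ on $\mathbb H$ and $f_t(z)=1-\alpha_t/z+O(z^{-2})$, together with a measure $\rho$ for which $\int\alpha_t\,\rho(dt)=a$.

In the GH case take $f_t(z)=(z-t)/(z+t)$, $\alpha_t=2t$, and the measure in (5).

In the GIG case take
$$f_t(z)=\frac{z-it}{z-it+\epsilon},\qquad\alpha_t=\epsilon,\qquad\rho(dt)=\frac{w(it)}{\pi\epsilon}\,dt.$$
Then $-\int\log|f_t(iy)|\,\rho(dt)$ is the convolution of $w(i\,\cdot)$ with the probability density $(2\pi\epsilon)^{-1}\log(1+\epsilon^2/y^2)$. It converges uniformly to $w(iy)$ as $\epsilon\downarrow0$.

Choose a rational $\eta'\in(0,\eta)$, and in the GIG case take $\epsilon$ small. In both cases
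$$v(z):=-\int\log|f_t(z)|\,\rho(dt)+\eta'\log|1+1/z|>w(z)$$
on the compact set $S_2=S\cap\{|z|\le2\}$, with $v(0)=\infty$.

By Riemann sums, choose finitely supported measures $\rho_j$ with rational masses which converge vaguely to $\rho$ and satisfy $\int\alpha_t\,\rho_j(dt)\to a$. In the GIG case choose them symmetric. Let $v_j$ be the corresponding functions.

The kernels are non-negative and jointly continuous with values in $[0,\infty]$. Truncating them shows that $\liminf v_j(z_j)\ge v(z)$ whenever $z_j\to z$. By compactness, $v_j>w$ on $S_2$ for large $j$. Also $v_j>0$ on $\mathbb H$, and $w=0$ on $S\setminus S_2$.

Fix a large $j$, and let $q$ be a common denominator of $\eta'$ and the masses of $\rho_j$. Then
$$R(z)=\left(\frac z{z+1}\right)^{q\eta'}\prod_tf_t(z)^{q\rho_j(\{t\})}$$
satisfies $-\log|R|=qv_j$ and has the required properties. ∎

#### 3.2.2 The profile of the small jumps

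Let $\chi$ be a smooth probability density with compact support in $(1,1+\eta)$. Put $y_j=\pi(j+\frac{1+p}2)$ for $j\ge0$, and define
$$h_1(y)=\frac\pi y\sum_{j\ge0}\chi\!\left(\frac{y_j}y\right),\qquad h_2(y)=\int\chi(v)(1-\cos2vy)\,dv,\qquad h=(1-\eta)h_1+\eta h_2.$$
The points $y_j$ are those at which $g_p=1$. Thus $h_1$ is a smoothed comb, placed where Step 3 above loses nothing. The term $h_2$ supplies a margin of positivity.

**Lemma 4.** *The function $h$ satisfies*
$$C^{-1}\min(1,y^2)\le h(y)\le C\min(1,y^2),\qquad\int_0^\infty\frac{h(y)}{y^2}\,dy\le\pi(1+\eta)(m_p+\eta).\tag{8}$$
*There are real continuous functions $\kappa,\varphi$ on $[0,\infty)$ with*
$$(k_0*\kappa)(t)+\varphi(t)=k_0(t)h(\sqrt t),\qquad|\kappa(t)|\le\frac C{(1+t)^2},\qquad|\varphi(t)|\le C\min(\sqrt t,t^{-2}).\tag{9}$$
*There is also a number $b_0\ge0$, equal to $0$ if $p=0$, such that*
$$G_1(s)=e^{1/s}(1-\hat\kappa(s))\qquad\text{and}\qquad G_2(s)=e^{1/s}(b_0+\hat\varphi(s))$$
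*are bounded, together with their first two derivatives, by $C\min(1,|s|^6)$ on $\mathbb H\setminus\{0\}$.*

*Proof.* Poisson summation gives
$$h_1(y)=1+2\sum_{j\ge1}(-1)^{j(1+p)}\int\chi(v)\cos(2jvy)\,dv.$$
Hence $h_1-1$ and $h_2-1$ decay faster than any power. The function $h_1$ is non-negative and vanishes near $0$. The function $h_2$ is positive on $(0,\infty)$ and of exact order $y^2$ at $0$.

Since $\sum y_j^{-2}=m_p$, the integrals of $h_1/y^2$ and $h_2/y^2$ are $\pi m_p\int v\chi(v)\,dv$ and $\pi\int v\chi(v)\,dv$ respectively. This proves (8).

With $J_0$ the Bessel function of the first kind, define
$$\psi(s)=\int\chi(v)e^{-v^2/s}\,dv,\qquad\kappa(t)=-\frac d{dt}\int\chi(v)J_0(2v\sqrt t)\,dv,\qquad\varphi(t)=k_0(t)\,(h-h_2)(\sqrt t).$$
The integral defining $\kappa$ is entire in $t$. As a function of $\sqrt t$ it is the planar Fourier transform of a smooth, compactly supported radial function. So $\kappa$, like $\varphi$, decays faster than any power.

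The Laplace transforms of $J_0(2v\sqrt t)$ and $k_0(t)\cos(2v\sqrt t)$ are $e^{-v^2/s}/s$ and $e^{-v^2/s}/(2\sqrt s)$. Therefore $1-\hat\kappa=\psi$ and $(k_0*\kappa)(t)=k_0(t)h_2(\sqrt t)$. This gives (9).

By Jacobi's theta transformation, the Laplace transform of $k_0(t)h_1(\sqrt t)$ for $\operatorname{Re}s>0$ is
$$\sqrt\pi\int\frac{\chi(v)}v\sum_{j\ge0}e^{-sy_j^2/v^2}dv=\frac1{2\sqrt s}\Big(1+2\sum_{j\ge1}(-1)^{j(1+p)}\psi(s/j^2)\Big)-\frac{p\sqrt\pi}2\int\frac{\chi(v)}v\,dv.$$
With $b_0=\frac12(1-\eta)p\sqrt\pi\int\chi(v)v^{-1}dv$, it follows that
$$b_0+\hat\varphi(s)=\frac{1-\eta}{2\sqrt s}\Big(\psi(s)+2\sum_{j\ge1}(-1)^{j(1+p)}\psi(s/j^2)\Big).$$

Put $\tilde\chi(x)=\chi(\sqrt x)/(2\sqrt x)$, which is supported in $(1,\infty)$. Integrating by parts $N$ times gives
$$e^{1/s}\psi(s/j^2)=\left(\frac s{j^2}\right)^N\int\tilde\chi^{(N)}(x)\,e^{-(j^2x-1)/s}\,dx.$$
The exponential in the integral has modulus at most $1$ on $\mathbb H\setminus\{0\}$. For $|s|\le1$, each differentiation in $s$ costs a factor of at most $Cj^2/|s|^2$. Taking $N$ large and summing over $j$ proves the bounds on $G_1,G_2$ for $|s|\le1$. For $|s|\ge1$ they follow from the rapid decay of $\kappa$ and $\varphi$. ∎

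We next replace the factor $e^{-1/s}$ by
$$R_n(s)=R(n\alpha s)^n.$$

**Lemma 5.** *There are real continuous functions $\kappa_n,\varphi_n$ on $[0,\infty)$ and numbers $\epsilon_n\to0$ such that*
$$1-\hat\kappa_n=R_nG_1,\qquad b_0+\hat\varphi_n=R_nG_2,$$
$$|\kappa_n(t)-\kappa(t)|+|\varphi_n(t)-\varphi(t)|\le\epsilon_n\min(\sqrt t,t^{-2}).$$

*Proof.* On $\mathbb H\setminus\{0\}$ we have $|R(z)-e^{-\alpha/z}|+|R'(z)|\le C|z|^{-2}$ and $|R''(z)|\le C|z|^{-3}$. Both $R$ and $e^{-\alpha/z}$ have modulus at most $1$ there. Hence
$$|R_n(s)-e^{-1/s}|\le\frac C{n|s|^2},\qquad|R_n'(s)|\le\frac C{|s|^2},\qquad|R_n''(s)|\le\frac C{|s|^3}+\frac C{|s|^4}.$$
For $G=G_1$ or $G_2$, put $E_n=(R_n-e^{-1/s})G$. By Lemma 4,
$$|E_n(s)|\le Cn^{-1}\min(|s|^4,|s|^{-2}),\qquad|E_n'(s)|+|E_n''(s)|\le C\min(|s|^2,|s|^{-2}).$$

By the Paley–Wiener theorem, $E_n$ is the Laplace transform of
$$e_n(t)=\frac1{2\pi}\int e^{i\xi t}E_n(i\xi)\,d\xi.$$
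This function is real and continuous, and vanishes for $t\le0$. Therefore
$$|e_n(t)|=|e_n(t)-e_n(0)|\le C\sqrt t\int|\xi|^{1/2}|E_n(i\xi)|\,d\xi\le C\sqrt t/n.$$

We also have $t^2|e_n(t)|\le\int|E_n''(i\xi)|\,d\xi$. This tends to $0$ by dominated convergence, because $R_n\to e^{-1/s}$ locally uniformly on $\mathbb C\setminus\{0\}$, together with all derivatives.

Take $\kappa_n=\kappa-e_n$ for $G=G_1$, and $\varphi_n=\varphi+e_n$ for $G=G_2$. ∎

#### 3.2.3 The approximating process

**Theorem 3.** *In either case, and for $p=0,1$, there are approximations of type $p$ with total variation error at most $e^{-L}$ and mass*
$$M\le(C_*+o(1))L^{3/2},\qquad L\to\infty.$$

*Proof.* Write $Q=e^{-x}Q+(1-e^{-x})Q$. The first term is a GIG Lévy density with $\gamma^2$ replaced by $\gamma^2+2$. The second has fixed finite mass. Adding the same independent compound Poisson process to both clocks does not increase the total variation error. We may therefore assume that $\gamma>0$.

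Since $k$ is decreasing and log-convex, $-k'/k$ is bounded on $[1,\infty)$. Fix a constant $\nu$ larger than this bound, and put
$$\ell(x)=e^{\nu x}k(x)/k_0(x),\qquad\ell(0)=1.$$
Then $\log\ell$ is continuous on $[0,1]$, and increasing and Lipschitz on $[1,\infty)$. Consequently
$$\log\ell\text{ is uniformly continuous on }[0,\infty),\qquad\ell(x')\le C\ell(x)\quad(0\le x'\le x).\tag{10}$$

For $n\ge1$ set $L=qn$ and $A=n\alpha L^2\le(a+\eta)L^3$. Define the drift $b=b_0/\sqrt A$ and the density
$$\mu(x)=\frac1x\left[\int_0^xk(x-x')\,Ae^{-\nu x'}\kappa_n(Ax')\,dx'+\sqrt A\,e^{-\nu x}\varphi_n(Ax)\right].\tag{11}$$

*Step 1: positivity and mass.* With $t=Ax$, equation (11) reads
$$\frac{\mu(x)}{Q(x)}=\int_0^t\frac{\kappa_n(y)}{\sqrt{1-y/t}}\,\frac{\ell(x-y/A)}{\ell(x)}\,dy+\frac{\varphi_n(t)}{k_0(t)\ell(x)}.$$
By (9), replacing $\kappa_n,\varphi_n,\ell$ by $\kappa,\varphi,1$ turns the right-hand side into $h(\sqrt t)$. We estimate the effect of this replacement.

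By Lemma 5 and (10), the quantity $|\kappa_n(y)\ell(x-y/A)/\ell(x)-\kappa(y)|$ is at most $C(1+y)^{-2}$. It also tends to $0$ uniformly for bounded $y$ and all $x\ge y/A$. It is therefore $o(1)(1+y)^{-3/2}$ uniformly. Since
$$\int_0^t(1+y)^{-3/2}(1-y/t)^{-1/2}\,dy\le C\min(1,t),$$
the integral term changes by $o(1)\min(1,t)$.

The other term changes by at most
$$C\min(t,t^{-3/2})\big(\epsilon_n+|1/\ell(t/A)-1|\big).$$
This is also $o(1)\min(1,t)$ uniformly, because $1/\ell$ is bounded and continuous at $0$. The lower bound in (8) now gives
$$\mu(x)=(1+o(1))\,h(\sqrt{Ax})\,Q(x),\qquad\text{uniformly in }x>0.\tag{12}$$

In particular, $\mu$ is positive for large $n$. By (2), (8) and dominated convergence, its mass satisfies
$$M\sim\sqrt{\frac A\pi}\int_0^\infty\frac{h(y)}{y^2}\,dy\le(1+\eta)(m_p+\eta)\sqrt{\pi(a+\eta)}\,L^{3/2}.\tag{13}$$

*Step 2: high frequencies.* By (12), $\mu(x)\ge c_1x^{-3/2}$ on $[1/A,1]$ for some fixed $c_1>0$. Let $K\ge16$ and $r=4/(KL^2)$. For large $n$ we have $[r,2r]\subset[1/A,1]$.

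If $s\in\mathbb H$ and $|s|>KL^2$, then $|\int_r^{2r}e^{-sx}dx|\le2/|s|\le r/2$. Hence
$$M-\operatorname{Re}\hat\mu(s)\ge c_1(2r)^{-3/2}\int_r^{2r}(1-\operatorname{Re}e^{-sx})\,dx\ge2^{-7/2}c_1\sqrt K\,L\ge2L,\tag{14}$$
provided that $K$ is large enough. Fix such a $K$.

*Step 3: low frequencies.* Take the Laplace transform of $x\mu(x)$ in (11), and use $\hat k=\Phi'$ and Lemma 5. With $z=(s+\nu)/A$, this gives
$$D'(s)=R\!\left(\frac{s+\nu}{L^2}\right)^{\!n}\Big[\Phi'(s)G_1(z)-A^{-1/2}G_2(z)\Big].$$
The bracket is bounded on $\mathbb H$, because $k$ is integrable when $\gamma>0$.

By Lemma 3 and continuity, there is an $\epsilon_0>0$ such that $|R|\le e^{-q(w+\epsilon_0)}$ in a neighbourhood, relative to $\mathbb H$, of $S\cap\{|z|\le K\}$.

Let $s=s(\xi)$ with $|s|\le KL^2$. For $0\le\tau\le1$, the point $(\tau s+\nu)/L^2$ lies within $O(1/L)$ of this compact set. In the GH case this is because $|\operatorname{Im}s|\le CL$. Also $\operatorname{Re}\sqrt{\tau s+\nu}\le\operatorname{Re}\sqrt s+\sqrt\nu$. Integrating $D'$ along the segment from $0$ to $s$ gives, for large $n$,
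$$|D(s)|\le CL^2e^{-\epsilon_0L}\,e^{-(L-\operatorname{Re}\sqrt s)_+}\le e^{-(L-\operatorname{Re}\sqrt s)_+}.$$
By (3), it follows that
$$|e^{-\Phi(s)}-e^{-\Phi_Y(s)}|\le2|D(s)|e^{-\operatorname{Re}\Phi(s)}\le L^Ce^{-L}.\tag{15}$$

*Step 4: total variation.* Let $f$ be the density of the target variable. Let $g$ be the sub-probability density of the approximating variable on the event that $Y$ has at least two jumps in $[0,T]$. The Fourier transform of $g$ is
$$e^{-bs-M}\big(e^{\hat\mu(s)}-1-\hat\mu(s)\big),\qquad s=s(\xi).$$
By (13), $M\ge2L$ for large $n$.

This transform differs from $e^{-\Phi_Y(s)}$ by at most $(1+M)e^{-M}$. The set of $\xi$ with $|s(\xi)|\le KL^2$ has length $O(L^2)$. By (15), the difference of the transforms of $f$ and $g$ has $2$-norm at most $L^Ce^{-L}$ on this set.

On its complement, (3) gives $\operatorname{Re}\Phi(s)\ge L+\sqrt{|s|}/4$. The transform of $f$ therefore has $2$-norm at most $Ce^{-L}$ there. By (14) and the inequality $|e^y-1-y|\le|y|^2\max(1,e^{\operatorname{Re}y})$, the transform of $g$ has modulus at most $|\hat\mu(s)|^2e^{-2L}$ there.

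It remains to check that $\int|\hat\mu(s(\xi))|^4d\xi\le L^C$. By (12), $\mu(x)\le C\min(Ax^{-1/2},x^{-3/2})$. In the GIG case this gives $\|\mu\|_{4/3}\le CA$, and the Hausdorff–Young inequality applies. In the GH case it gives $|\hat\mu(s(\xi))|\le\min(M,CA/|\xi|)$, which is enough.

Plancherel's theorem now gives $\|f-g\|_2\le L^Ce^{-L}$. The target has exponentially decaying tails, since $\gamma>0$. Hence
$$d_{TV}\le\int(f-g)_+\le\int_{|x|>L^2}f(x)\,dx+\sqrt2\,L\,\|f-g\|_2\le L^Ce^{-L}.$$

For a prescribed error $e^{-L'}$, it thus suffices to choose $n$ with $qn=L'+O(\log L')$. Since $\eta$ in (13) is arbitrary, the theorem follows. ∎

**Corollary 1.** *In either case, the infimum of the error over approximations of type $p$ and mass at most $M$ is*
$$\exp\Big\{-\big((6c^2(2p+1)^2)^{1/3}+o(1)\big)M^{2/3}\Big\},\qquad M\to\infty.$$
*These are the constants of Table 1.*

*Proof.* Apply Theorem 3 with $L=(M/(C_*+\epsilon))^{2/3}$ and Theorem 2 with $L=(M/(C_*-\epsilon))^{2/3}$. Use $d_K\le d_{TV}$, and let $\epsilon\to0$. ∎

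**Remark 1.** Equation (12) describes the construction in simple terms. The intensity of jumps much larger than $1/A$ is almost unchanged. The smallest jumps are gathered near the sizes $y_j^2/A$. These are proportional to the squares of the half-integers when there is no drift, and to the squares of the integers when there is one. At these sizes $\mu$ exceeds $Q$, which is how the construction escapes Theorem 1.

### 3.3 Negative jumps and Brownian components

A Gaussian treatment of the residual, as in [5], takes the approximation of $W$ outside the class of subordinators. The next theorem shows that this cannot improve the order. Its constant has not been optimised.

**Theorem 4.** *Let $Y$ be any real Lévy process with $M<\infty$ expected jumps in $[0,T]$. The jumps may have either sign, and the drift and Brownian component are arbitrary. For all sufficiently large $L$, independently of $Y$,*
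$$d_{TV}(W(T),Y(T))\le e^{-L}\quad\Longrightarrow\quad M\ge10^{-3}L^{3/2}.$$

*Proof.* Let $\mu$ be the Lévy measure of $Y(T)$. The difference of the characteristic exponents has the form
$$\Delta(\xi)=\int(e^{i\xi x}-1)(Q-\mu)(dx)-ib\xi+v\xi^2/2.$$
For $|\xi|\le L^2/2$, (3) gives $|e^{-\Delta(\xi)}-1|\le L^Ce^{-L/2}$. Since $\Delta$ is continuous and $\Delta(0)=0$, we have $|\Delta(\xi)|\le e^{-L/3}$ on this interval.

Let $n=\lfloor L/100\rfloor$, let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$, and put
$$P(y)=\mathsf T_n(1-2y)\left(\frac{\sin4y}{4y}\right)^{n+1}.$$
Recall that $|\mathsf T_n|\le1$ on $[-1,1]$ and $|\mathsf T_n(x)|\le|2x|^n$ for other real $x$. Hence $|P|\le1$ on $[0,\infty)$, and $|P(y)|\le3^n\min(1,1/|4y|)$ on $\mathbb R$. The function $P$ has exponential type at most $4(n+1)$. By the Paley–Wiener and Plancherel theorems, its Fourier transform is supported in $[-4(n+1),4(n+1)]$ and has $1$-norm at most $C\sqrt n\,3^n$.

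It follows that
$$g(x):=\big(1-P(Lx)^2\big)^3=1+\int e^{i\xi x}\Psi(\xi)\,d\xi,$$
where $\Psi$ is supported in $|\xi|\le24(n+1)L\le L^2/2$ and $\|\Psi\|_1\le Cn^33^{6n}$.

Since $g$ vanishes to third order at $0$, we have $\int\Psi=-1$ and $\int\xi\Psi=\int\xi^2\Psi=0$. Therefore
$$\int g\,d(Q-\mu)=\int\Delta(\xi)\Psi(\xi)\,d\xi=o(1).$$

Now $g\le1$ on $\mathbb R$ and $g\ge0$ on $[0,\infty)$. Uniformly for $t\in[1/4,1]$ we have $P(t/n^2)\to\cos2\sqrt t$, and $|\cos2\sqrt t|<0.55$. So $g\ge1/4$ on $[1/(4n^2L),1/(n^2L)]$ for large $L$. By (2), this interval has $Q$-mass asymptotic to $n\sqrt{L/\pi}$. Thus
$$M\ge\int g\,d\mu\ge(1-o(1))\frac{L^{3/2}}{400\sqrt\pi},$$
which proves the claim. ∎

## 4 Examples

In this section we give three consequences of the results. They are analytic, and no numerical experiments are reported.

**Number of jumps for a given accuracy.** Consider any fixed GIG process with $\delta>0$, such as the reciprocal gamma process, and let the required error $\varepsilon$ tend to $0$. By Theorem 1, a Poisson-truncated series needs at least of order $\varepsilon^{-1}$ jumps, or $\varepsilon^{-1/3}$ with a drift correction. The least possible numbers are asymptotic to
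$$\frac{(\log(1/\varepsilon))^{3/2}}{\sqrt3}\qquad\text{and}\qquad\frac{(\log(1/\varepsilon))^{3/2}}{3\sqrt3}$$
respectively. A drift therefore saves a factor of three. If the process is used only as the clock of a GH process, both numbers are multiplied by $\sqrt2/\varpi\approx0.539$.

**Observations on a grid.** The approximation extends to a Lévy process on $[0,\infty)$. Its total variation error on the grid $T,2T,\dots,NT$ is at most $N$ times the error at $T$. For fixed $T$, a joint error of $\varepsilon$ is thus achieved with $(C_*+o(1))(\log(N/\varepsilon))^{3/2}$ expected jumps per step, as $N/\varepsilon\to\infty$.

**The Cauchy process.** The GH lower bound depends on the use of a clock. Take $\lambda=-1/2$, $\gamma=\beta=0$ and $\sigma^2=2$, so that the target has characteristic function $e^{-|\xi|}$. The classical Fejér density $(1-\cos Mx)/(\pi x^2)$ on $\mathbb R$ has mass $M$. Used as a Lévy density, it gives the characteristic function $e^{-\min(|\xi|,M)}$.

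After the atom at zero is removed, the Fourier transforms of the two densities differ by $r(\xi)=\min(e^{-|\xi|},e^{-M})$. The total variation error is therefore at most $C(\|r\|_2+\|r'\|_2)\le C\sqrt M\,e^{-M}$ for $M\ge1$. So $(1+o(1))L$ jumps suffice for error $e^{-L}$. By Theorem 2, keeping the subordinated form raises this to order $L^{3/2}$.

## 5 Discussion

This paper has determined how far finite Poisson point process simulation of a GIG process can be improved at a fixed time. The error of a truncated series, at least of order $1/M$, can be reduced to $\exp\{-(\theta+o(1))M^{2/3}\}$ and no further. The same holds for GH processes built on an approximate clock, with the larger constants of Table 1.

The parameters and $T$ are fixed, and the $o(1)$ terms are not claimed to be uniform in them. The slow convergence reported in [1] for large negative $\lambda$ may therefore persist at moderate $M$. The lower bounds concern approximations that are themselves Lévy processes. They do not restrict direct generation of a single GIG variate, as in [16]. The upper bound concerns the law at $T$ or on a grid, since a path with finitely many jumps can always be distinguished from a GIG path.

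Finally, we have counted jumps only. By (12), the points of $\mu$ can be generated by thinning a process of intensity $C\min(Ax^{-1/2},x^{-3/2})$, which has mass $O(M)$ for fixed $\eta$. However, the acceptance probability requires evaluation of (11), whereas the method of [1] needs no integrals. It remains open whether the optimal constants can be attained by an equally simple scheme.
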